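# The Arity of Updates and the Expressive Power of U-Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

U-Datalog discards any derivation that asks both to insert and to delete the same fact. Updates therefore affect which goals have solutions, and we ask how this effect depends on the arity of the updated predicates. We consider Boolean queries defined by the marking phase, with intensional predicates of any arity.

On unordered databases the resulting hierarchy is infinite over a single schema. For every $k\ge1$, some polynomial-time query is expressible with updates of arity $k+1$ and no negation, but not with updates of arity $k$ and stratified negation. On ordered databases with $n$ constants and input predicates of maximum arity $r\ge1$, the hierarchy of negation-free programs is strict up to level $r$. Each level $k\ge r$ consists of the monotone queries decidable in polynomial time with $O(n^k)$ nondeterministic bits.

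The ordered separations follow from a new circuit bound. A monotone circuit of size $s\ge2$ that accepts only subgraphs of $K_{n,n}$ having a perfect matching accepts at most $(O(\log s))^{4n}$ of the $n!$ perfect matchings.

## 1 Introduction

A rule language with updates must say when the updates take effect and what happens when they disagree. U-Datalog (Montesi et al. 1997) postpones them. Its *marking phase* collects the insertions $+p(\tilde a)$ and deletions $-p(\tilde a)$ requested by each derivation, and drops the derivations whose requests conflict. The database changes only in a later *update phase*. The conflict test is thus part of query evaluation.

Bertino, Catania and Gori (2001) regard this test as a weak form of negation, and add stratified negation to the language. In their semantics a negated atom succeeds when the atom has no conflict-free derivation, and it contributes no updates.

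In this paper we study a parameter that, to our knowledge, has not been considered: the *update arity* of a program, that is, the largest arity of a predicate that it updates. Can conflicts on wide relations be simulated by conflicts on narrow ones? If not, does negation make up the difference? For Boolean queries defined by the marking phase, we obtain the following answers.

1. **Unordered databases.** Let a database contain a chain of $n$ constants and an unordered pool of constants. Let $k\geq1$, and let $f(n)\ge1$ be an integer computable in time polynomial in $n$. A program of update arity at most $k$ can test whether the pool has at least $f(n)$ members if and only if $\log f(n)=O(n^{k-1})$. This holds both with and without negation (Theorem 3). Hence no number of strata makes up for one argument position in the updates.

2. **Ordered databases, without negation.** If the input predicates have maximum arity $r\ge1$, then update arity $r$ suffices for all monotone polynomial-time queries. The arities $0,1,\dots,r$ give strictly increasing classes (Theorems 5 and 8). In particular, bipartite perfect matching needs binary updates. Any separation above $r$ would imply $\mathrm P\ne\mathrm{NP}$.

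3. **Homomorphism-closed queries, without negation.** Here the hierarchy collapses to plain Datalog (Theorem 4).

Arity hierarchies are known for other logics. Ajtai (1983) separated the arities of existential second-order logic, using inputs of growing arity, and Grohe (1996) separated those of fixpoint logics on graphs. These results do not apply here, because we restrict neither the recursive predicates nor the number of variables.

The closest model that we know is Stewart's (2009) class of program schemes with write-once arrays, which has a zero-one law. Dawar and Grädel (1995) proved zero-one laws for logics with extension-closed quantifiers. Haigora and Luosto (2014) showed that formulas with embedding-closed quantifiers eventually stabilize along chains of homogeneous structures. Our first result is a stabilization theorem of this kind, in which we determine how the point of stabilization depends on the arity.

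In the ordered case, the upper bound adapts the known method of recognizing a monotone NP property by guessing a subset of the input (Grigni and Sipser 1992; Stewart 1994; see also Skapinakis 2026). The lower bound is new. A negation-free program with unary updates yields a disjunction of $2^{O(n)}$ monotone circuits of polynomial size, so we must bound the number of such circuits needed for matching.

The monotone size of matching was shown to be superpolynomial by Razborov (1985), at least $2^{n^{1/3-o(1)}}$ by Cavalar et al. (2025), and $2^{\Omega(\sqrt n)}$ by Rao (2026). Kardeş (2026) derives from the last bound results on circuits with few negations. No bound on size alone can serve our purpose, since matching has monotone circuits of size $2^{O(n)}$. We prove that, for $n^3\le s\le 2^n$, the least number of monotone circuits of size $s$ whose disjunction is the matching function is $n!/(\log s)^{\Theta(n)}$ (Theorem 7). Thus a monotone verifier of polynomial size needs $(1-o(1))\,n\log n$ nondeterministic bits, whereas Rao's bound directly gives $\Omega(\sqrt n)$. We do not improve the size bound for a single circuit.

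Section 2 recalls the language. Sections 3 and 4 treat unordered and ordered databases, and Section 5 concludes. We assume familiarity with Datalog and stratification (Abiteboul et al. 1995). Logarithms are to base 2.

## 2 U-Datalog

### 2.1 Syntax

A *schema* $\sigma$ is a finite set of extensional predicates. A *database* $D$ is a finite set of ground atoms over $\sigma$, with constants from an infinite universe. We write $dom(D)$ for its set of constants. A *query* is a property of databases that is invariant under renaming of constants. It is *monotone* if it is preserved when atoms are added.

A rule has the form
$$H\leftarrow u_1,\dots,u_s,\ L_1,\dots,L_t .$$
Here $H$ is an intensional atom, each $L_i$ is an atom or a negated atom, and each $u_i$ is an *update* $+\beta$ or $-\beta$, with $\beta$ extensional. A *program* is a finite stratified set of rules with a distinguished propositional predicate $ans$. It may update extensional predicates outside $\sigma$, which are empty in the input.

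The goal $\leftarrow ans$ binds no variables. The safety condition of U-Datalog therefore amounts, once equalities are substituted away, to requiring that each variable of a rule occur in a positive body atom.

We also assume that programs contain no constants. This costs no update arity when a query is being expressed. One may suppose, by renaming, that the database avoids the constants of the program. One then instantiates variables with these constants in all possible ways and absorbs constant arguments into predicate names.

### 2.2 Semantics

For such programs, the marking phase of Bertino et al. (2001) produces only ground solutions. It can be described by proof trees, one stratum after another.

**Definition 1.** A *proof tree* of an extensional atom $\alpha\in D$ is a single leaf. A proof tree of a ground intensional atom $\alpha$ over $D$ consists of

- a ground instance of a rule with head $\alpha$, in which every atom under a negation is false in $D$, and
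- a proof tree of each positive body atom of that instance.

The tree is *consistent* if its rule instances do not contain, between them, both $+\beta$ and $-\beta$ for any $\beta$. A ground atom is *true* in $D$ if it has a consistent proof tree, and *false* otherwise. The program *expresses* the query "$ans$ is true in $D$". □

**Definition 2.** For a given schema, $\mathcal U_k^\neg$ is the class of queries expressed by programs whose updated predicates have arity at most $k$. The class $\mathcal U_k$ is defined in the same way from programs without negation. □

These classes concern the solutions of the marking phase. The update phase may still abort because two different solutions conflict. For $\mathcal U_k^\neg$ the distinction is immaterial: after adding $no\leftarrow\neg ans$ and $yes\leftarrow\neg no$, the goal $\leftarrow yes$ has the same answer, generates no updates, and always commits.

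**Example 1.** The following program has update arity 1.
$$\begin{array}{ll}
p(X)\leftarrow +u(X),\,s_1(X) & p(Y)\leftarrow +u(Y),\,p(X),\,e(X,Y)\\
q(X)\leftarrow -u(X),\,s_2(X) & q(Y)\leftarrow -u(Y),\,q(X),\,e(X,Y)\\
ans\leftarrow p(X),\,t_1(X),\,q(Y),\,t_2(Y)
\end{array}$$
A proof tree of $ans$ selects a walk from $s_1$ to $t_1$ and a walk from $s_2$ to $t_2$. It is consistent exactly when the walks are disjoint. So $\mathcal U_1$ already contains an NP-complete query (Fortune et al. 1980). ◇

For a fixed program and a set $A$ of constants, let $W(A)$ be the set of ground atoms over $A$ whose predicates are updated by the program. Given a set $S$ of such atoms, we say that $+\beta$ *agrees with* $S$ if $\beta\in S$, and that $-\beta$ agrees with $S$ if $\beta\notin S$. A proof tree agrees with $S$ if all its updates do. The next observation corresponds to the view of U-Datalog programs as open programs, reported by Bertino et al. (2001).

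**Lemma 1.** A proof tree over $D$ is consistent if and only if it agrees with some $S\subseteq W(dom(D))$.

*Proof.* If the tree is consistent, take for $S$ the atoms that it inserts. Conversely, $+\beta$ and $-\beta$ cannot agree with the same set. □

### 2.3 Ordered databases

An *ordered database* over $\sigma$ has distinct constants $a_1,\dots,a_n$, with $n\ge1$. It consists of atoms of $\sigma$ over these constants, together with the *order facts* $first(a_1)$, $last(a_n)$ and $succ(a_i,a_{i+1})$ for $i<n$. The three order predicates are not counted in $\sigma$. We use the following classical result (Papadimitriou 1985; see Dantsin et al. 2001).

**Theorem 1.** Every polynomial-time query on ordered databases over $\sigma$ is expressed, on those databases, by a program without updates in which only predicates of $\sigma$ are negated. □

Propositional predicates are allowed in $\sigma$. Inequalities and negated order atoms are not needed, because they can be defined from the transitive closure of $succ$.

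## 3 Update arity on unordered databases

An update of arity $k$ can relate one constant to $k-1$ others. Given $n$ reference constants, a derivation can therefore attach a label of $O(n^{k-1})$ bits to each further constant. The conflict test prevents a constant from receiving two different labels, and this lets a program count up to $2^{O(n^{k-1})}$.

Programs can do more than attach labels: they can relate the further constants to one another, and they can use negation. We show that neither extends the counting range.

### 3.1 Rich sets

Fix $k\ge1$ and a program that updates $p$ predicates, all of arity at most $k$. Let $v\ge1$ bound the number of variables in each rule. The following notion is a relativized form of the extension axioms of Fagin (1976).

**Definition 3.** Let $A$ and $B$ be disjoint finite sets, let $S\subseteq W(B\cup A)$, and let $*$ be a new constant. For $Y\subseteq A$, a *type over $Y$* is a set of atoms of $W(B\cup Y\cup\{*\})$, each of which mentions $*$.

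A constant $x\in A\setminus Y$ *realizes* the type obtained by taking the atoms of $S\cap W(B\cup Y\cup\{x\})$ that mention $x$ and replacing $x$ by $*$.

The set $S$ is *rich* if, for every $Y\subseteq A$ with $|Y|<v$, every type over $Y$ is realized by some $x\in A\setminus Y$. □

**Lemma 2.** There is an integer $c$, depending only on $p$, $k$ and $v$, with the following property. If $|B|=n\ge0$ and $|A|\ge 2^{c(n+1)^{k-1}}$, then for every $S_0\subseteq W(B)$ there is a rich $S\subseteq W(B\cup A)$ with $S\cap W(B)=S_0$.

*Proof.* Put $N=|A|$ and $L=pk(n+v)^{k-1}$. If $|Y|<v$, at most $L$ atoms of $W(B\cup Y\cup\{*\})$ mention $*$. So there are at most $2^L$ types over $Y$.

Form $S$ by adding to $S_0$ each atom of $W(B\cup A)\setminus W(B)$ independently with probability $1/2$. Fix $Y$ and a type over $Y$. Each $x\in A\setminus Y$ realizes it with probability at least $2^{-L}$. For different $x$ these events depend on disjoint sets of atoms, so they are independent.

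If $N>v$ and $N\ge4^L$, the probability that $S$ is not rich is therefore at most
$$N^{v}\,2^L\exp\!\big(-(N-v)2^{-L}\big)\ \le\ N^{v+1}\exp\!\big(-(N-v)/\sqrt N\big).$$
This is less than 1 once $N$ exceeds a constant depending on $v$. Since $L\le pkv^{k-1}(n+1)^{k-1}$, a large enough $c$ meets all the requirements on $N$. □

A rich set can imitate any other set on $v$ constants at a time. Let $S\subseteq W(B\cup A)$ be rich, let $A'$ be disjoint from $B$, and let $S'\subseteq W(B\cup A')$ satisfy $S'\cap W(B)=S\cap W(B)$. Consider an injection $h$ from a set $X\subseteq A'$ into $A$, extended by the identity on $B$. Call $h$ *faithful* if
$$\beta\in S'\iff h(\beta)\in S\qquad\text{for all }\beta\in W(B\cup X).$$

The empty injection is faithful. Moreover:

> **(E)** A faithful injection on $X$ extends to a faithful injection on any $X'$ with $X\subseteq X'\subseteq A'$ and $|X'|\le v$.

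Indeed, to add one constant $x$, transport by $h$ the type that $x$ realizes over $X$ in $S'$. Then send $x$ to a constant realizing the resulting type over $h(X)$ in $S$.

### 3.2 The counting range of a program

Let $pool$ be a unary input predicate. For a finite set $A$ disjoint from $dom(D)$, put
$$D[A]=D\cup\{pool(x)\mid x\in A\}.$$

**Theorem 2.** Let $k\ge1$, and let $P$ be a program of update arity at most $k$, possibly with negation. There is an integer $c$ with the following property. Let $D$ have $n$ constants, and let $A\subseteq A'$ be finite sets disjoint from $dom(D)$, with $|A|\ge2^{c(n+1)^{k-1}}$. Then a ground atom over $dom(D)\cup A$ is true in $D[A]$ if and only if it is true in $D[A']$.

*Proof.* Take $c$ from Lemma 2 and put $B=dom(D)$. The claim is clear for extensional atoms, and we proceed by induction on strata. Let $\alpha$ be an intensional atom over $B\cup A$. The atoms negated in its proof trees are extensional or belong to lower strata, so the induction hypothesis applies to them. In particular, a consistent proof tree of $\alpha$ over $D[A]$ is also one over $D[A']$.

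Conversely, let $\alpha$ have a proof tree over $D[A']$ that agrees with $S'\subseteq W(B\cup A')$. By Lemma 2, choose a rich $S\subseteq W(B\cup A)$ with $S\cap W(B)=S'\cap W(B)$. We prove the following by induction on the height of subtrees.

> If a subtree proves $\gamma$, and $h$ is a faithful injection on the set of constants of $A'$ occurring in $\gamma$, then $h(\gamma)$ has a proof tree over $D[A]$ that agrees with $S$.

If $\gamma$ is extensional, then either $\gamma\in D$ or $\gamma=pool(x)$ with $x\in A'$. In both cases $h(\gamma)\in D[A]$.

Otherwise, the rule instance at the root of the subtree has at most $v$ constants. By (E), extend $h$ faithfully to those that lie in $A'$. Applying $h$ gives an instance of the same rule with head $h(\gamma)$. We check the three parts of its body.

- *Updates.* They agree with $S$, since $h$ is faithful.
- *Positive atoms.* They have proof trees agreeing with $S$, by the induction on height applied to the restrictions of $h$.
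- *Negated atoms.* Suppose $\neg\delta$ occurs in the original instance, so that $\delta$ is false in $D[A']$. The injection $h$ extends to a permutation of $A'$, which gives an automorphism of $D[A']$. Hence $h(\delta)$ is false in $D[A']$. It is an atom over $B\cup A$, so it is false in $D[A]$ by the induction on strata.

This proves the displayed statement. By (E), there is a faithful injection $h$ on the constants of $A'$ in $\alpha$, so $h(\alpha)$ is true in $D[A]$. Those constants lie in $A$, and therefore $h$ extends to an automorphism of $D[A]$. Thus $\alpha$ is true in $D[A]$. □

We next show that this bound is attained. We use the fixed schema $\{first,last,succ,pool\}$ and make no assumption about its databases. To obtain a monotone query, we accept those databases whose order facts are contradictory.

**Definition 4.** A database is *overfull* if it contains one of the following:

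- two different $first$ facts;
- facts $succ(a,b)$ and $succ(a,b')$ with $b\ne b'$;
- facts $last(a)$ and $succ(a,b)$.

A database that is not overfull has at most one $succ$-walk from a $first$ constant to a $last$ constant. If this walk exists, we call it the *chain*.

Let $f$ map positive integers to positive integers. The query $T_f$ holds if the database is overfull, or if it has a chain of $n$ constants and at least $f(n)$ $pool$ facts. □

The chain repeats no constant, since successors are unique and its final constant has none. Restricted to the chain, the predicates $first$, $last$ and $succ$ give exactly its order facts. Adding atoms to a database with a chain either preserves the chain or makes the database overfull. So $T_f$ is monotone.

**Theorem 3.** Let $k\ge1$, and suppose that the binary representation of $f(n)$ is computable in time polynomial in $n$. The following are equivalent:

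1. $T_f\in\mathcal U_k$;
2. $T_f\in\mathcal U_k^\neg$;
3. $\log f(n)=O(n^{k-1})$.

In particular, for $f(n)=2^{n^k}$, the query $T_f$ is decidable in polynomial time and belongs to $\mathcal U_{k+1}\setminus\mathcal U_k^\neg$.

*Proof.* Clearly (1) implies (2).

Assume (2), and take $c$ from Theorem 2. Let $D$ consist of the order facts of a chain of $n$ constants, and put $N=2^{c(n+1)^{k-1}}$. If $f(n)>N$, the program gives the same answer with pools of sizes $N$ and $f(n)$, whereas $T_f$ does not. Hence $f(n)\le N$ for all $n$, which gives (3).

Assume (3), and choose an integer $d\ge1$ such that $f(n)\le2^{dn^{k-1}}$ for all $n$. With a unary updated predicate $u$, the following rules accept exactly the overfull databases:
$$\begin{array}{l}
ans\leftarrow +u(X),\,-u(Y),\,first(X),\,first(Y)\\
ans\leftarrow +u(Y),\,-u(Z),\,succ(X,Y),\,succ(X,Z)\\
ans\leftarrow last(X),\,succ(X,Y).
\end{array}$$
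On every other database, the next rules define the chain, or the empty set if there is no chain:
$$\begin{array}{l}
reach(X)\leftarrow first(X)\\
reach(Y)\leftarrow reach(X),\,succ(X,Y)\\
chain(X)\leftarrow reach(X),\,reach(Y),\,last(Y).
\end{array}$$

Suppose there is a chain $B$ of $n$ constants. Introduce updated predicates $b_1,\dots,b_d$ of arity $k$. Given a set $S$ and a constant $x$, consider the $dn^{k-1}$ atoms $b_i(x,\tilde z)$ with $\tilde z\in B^{k-1}$, in lexicographic order. Their membership in $S$ gives the binary digits of a number $code_S(x)$.

We construct predicates $zero$, $top$ and $inc$ such that, for every $S$ and all pool constants $x$ and $y$:

- $zero(x)$ has a proof tree agreeing with $S$ if and only if $code_S(x)=0$;
- $top(x)$ has one if and only if $code_S(x)=f(n)-1$;
- $inc(x,y)$ has one if and only if $code_S(y)=code_S(x)+1$.

The first two conditions are polynomial-time queries on $d$ relations $q_1,\dots,q_d$ of arity $k-1$ over the ordered set $B$. The third involves a second group of $d$ such relations. Take programs for the three queries from Theorem 1, with disjoint intensional predicates and with answer predicates named $zero$, $top$ and $inc$. Modify each rule in three steps.

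(a) Add $chain(Z)$ to the body for every variable $Z$.

(b) Give the intensional predicates of the program a new argument $X$, and add $pool(X)$ to the body. For $inc$, do the same with a second new argument $Y$.

(c) Replace $q_i(\tilde Z)$ by $+b_i(X,\tilde Z)$ and $\neg q_i(\tilde Z)$ by $-b_i(X,\tilde Z)$. For the second group of relations, use $Y$ in place of $X$.

The resulting rules are safe and contain no negation. For fixed $S$, $x$ and $y$, their proof trees agreeing with $S$ correspond to the proof trees of the original programs on the relations read from $S$. The three requirements follow.

Finally, add
$$\begin{array}{l}
count(X)\leftarrow zero(X)\\
count(Y)\leftarrow count(X),\,inc(X,Y)\\
ans\leftarrow count(X),\,top(X),\,chain(Z).
\end{array}$$

Let the database not be overfull. If the last rule yields a proof tree agreeing with some $S$, then there is a chain, and each of $0,\dots,f(n)-1$ is the code of a pool constant. So the pool has at least $f(n)$ members.

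Conversely, given a chain and $f(n)$ different pool constants, choose $S$ to assign them these codes. The last rule then yields a proof tree agreeing with $S$. By Lemma 1, the program expresses $T_f$. □

**Example 2.** Binary updates can test whether the pool has a member for each of the $2^n$ subsets of the chain. Unary updates cannot even compare the size of the pool with $n$. To test whether the pool has a member for each of the $n!$ permutations of the chain, ternary updates are necessary and sufficient. Negation changes none of these statements. ◇

### 3.3 Homomorphism-closed queries

A query is *homomorphism-closed* if its truth passes from $D$ to $D'$ whenever some map on constants sends every atom of $D$ to an atom of $D'$. Feder and Vardi (2003) showed that inequalities and negated extensional atoms add no such queries to Datalog. Rich sets give the same conclusion for updates.

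**Theorem 4.** For every $k$, each homomorphism-closed query in $\mathcal U_k$ is expressed by a Datalog program, that is, one with neither updates nor negation.

*Proof.* We may assume $k\ge1$. Let $P$ express the query $Q$, and fix a set $A$ large enough for Lemma 2 with $B=\emptyset$.

Let $D\times A$ consist of all atoms over $dom(D)\times A$ whose first projection belongs to $D$. For $S\subseteq W(A)$, let $\hat S$ consist of all atoms over $dom(D)\times A$ whose second projection belongs to $S$. Define $Q^*(D)$ to hold if, for some $S\subseteq W(A)$, the atom $ans$ has a proof tree over $D\times A$ that agrees with $\hat S$.

The query $Q^*$ is expressible in Datalog. For each of the finitely many $S$, replace each intensional predicate $q$ of arity $j$ by copies $q_{S,\tilde g}$ with $\tilde g\in A^j$. Copy each rule once for every assignment of elements of $A$ to its variables under which its updates agree with $S$. In the copy, index the intensional atoms according to the assignment and delete the updates. Finally, add $ans\leftarrow ans_S$ for every $S$.

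If $Q^*(D)$ holds, then so does $Q(D\times A)$. The first projection is a homomorphism, so $Q(D)$ holds.

Conversely, let $ans$ have a proof tree over $D$ that agrees with $S'$. Choose a rich $S\subseteq W(A)$ with the same propositional atoms as $S'$, and use (E) with $A'=dom(D)$. Let a subtree prove $\gamma$, and let $h$ be faithful on the constants of $\gamma$. We claim that replacing each constant $a$ of $\gamma$ by $(a,h(a))$ gives an atom with a proof tree over $D\times A$ agreeing with $\hat S$.

This is clear at a leaf. At any other node, extend $h$ to the rule instance by (E) and make the same replacement throughout the instance. Its updates then agree with $\hat S$, and induction on height applies to its body atoms. At the root we obtain $Q^*(D)$. □

For instance, unsolvability of linear equations modulo 2, with three variables per equation, is homomorphism-closed and decidable in polynomial time, but not expressible in Datalog (Feder and Vardi 1998). It therefore belongs to no $\mathcal U_k$. This shows that the order assumption in Theorem 5 below is necessary.

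## 4 Update arity on ordered databases

Throughout this section, $\sigma$ has maximum arity $r\ge1$ and $n$ is the number of constants. A query on ordered databases is *monotone* if it is preserved when atoms of $\sigma$ over the same constants are added.

Let $\mathcal U_k^<$ be the class of queries on ordered databases expressed by negation-free programs of update arity at most $k$. Let $\mathrm{NP}[n^k]$ be the class of those decidable in polynomial time with $O(n^k)$ nondeterministic bits.

### 4.1 Replacing negation by updates

A derivation cannot check that a fact is absent from the database. It can, however, ensure that it never uses that fact. For a monotone query this is enough.

**Theorem 5.** For $k\ge r$, the class $\mathcal U_k^<$ consists exactly of the monotone queries in $\mathrm{NP}[n^k]$. Hence negation-free U-Datalog expresses exactly the monotone NP queries on ordered databases.

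*Proof.* Without negation, proof trees survive the addition of atoms, so queries in $\mathcal U_k^<$ are monotone. To evaluate one, use Lemma 1. Guess $S$ with $O(n^k)$ bits, keep the ground rule instances whose updates agree with $S$, and compute their least model.

Conversely, let $Q\in\mathrm{NP}[n^k]$ be monotone. Encode the nondeterministic bits by a fixed number of $k$-ary relations $w_i$, and apply Theorem 1 to the verifier. Guard every variable by an intensional predicate that lists the constants, defined from $first$ and $succ$. Then replace $w_i(\tilde X)$ by $+w_i(\tilde X)$ and $\neg w_i(\tilde X)$ by $-w_i(\tilde X)$. By Lemma 1, the resulting program $P$ expresses $Q$. It negates only predicates of $\sigma$.

For each $q\in\sigma$, introduce a new updated predicate $q'$ of the same arity. Form $P'$ by adding $+q'(\tilde X)$ beside each positive body atom $q(\tilde X)$, and by replacing each $\neg q(\tilde X)$ with $-q'(\tilde X)$. The update arity is still at most $k$.

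A consistent proof tree of $P$ over $D$ gives a consistent proof tree of $P'$, because the new updates agree with $\{q'(\tilde a)\mid q(\tilde a)\in D\}$.

In the other direction, take a consistent proof tree of $ans$ for $P'$ over $D$. Let $D_0\subseteq D$ consist of the order facts and the extensional leaves of this tree. If $-q'(\tilde a)$ occurs in the tree, then $+q'(\tilde a)$ does not, so $q(\tilde a)\notin D_0$. Undoing the replacement therefore gives a consistent proof tree for $P$ over $D_0$. Thus $Q(D_0)$ holds, and monotonicity gives $Q(D)$. □

**Example 3.** Read $e(X,Y)$ as an edge between row $X$ and column $Y$. The following program tests for a perfect matching.
$$\begin{array}{l}
keep(X,Y)\leftarrow last(X),\,e(Z,Y)\\
keep(X,Y)\leftarrow -u(X',Y),\,succ(X,X'),\,keep(X',Y)\\
row(X)\leftarrow +u(X,Y),\,e(X,Y),\,keep(X,Y)\\
upto(X)\leftarrow first(X),\,row(X)\\
upto(X')\leftarrow upto(X),\,succ(X,X'),\,row(X')\\
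ans\leftarrow upto(X),\,last(X)
\end{array}$$
Row $x$ takes column $y$ by inserting $u(x,y)$ and deleting $u(x',y)$ for every later row $x'$. A conflict arises exactly when two rows take the same column. ◇

### 4.2 Monotone circuits accept few matchings

We now prove the bound that rules out unary updates in Example 3. A *monotone circuit* has variables and constants as inputs, and binary gates $\wedge$ and $\vee$. Its *size* is its number of gates. Our circuits have one variable for each edge of $K_{n,n}$.

A *random odd cut* of $K_{m,m}$ is obtained by choosing uniformly a $0/1$ colouring of the $2m$ vertices with an odd number of 1s, and keeping the monochromatic edges. It never has a perfect matching, since the vertices coloured 1 would have to be matched among themselves.

A family $\mathcal M$ of at least two matchings, with *core* $K=\bigcap\mathcal M$, is an *$\varepsilon$-sunflower* if, with probability at least $1-\varepsilon$, a random odd cut contains $M\setminus K$ for some $M\in\mathcal M$. We use the following result of Cavalar et al. (2025, Lemma 2).

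**Lemma 3.** There is an absolute constant $c_0$ such that, for $\ell\ge1$ and $0<\varepsilon<1/2$, every family of at least $(c_0\,\ell\log^2(\ell/\varepsilon))^\ell$ matchings of $K_{m,m}$, each with $\ell$ edges, contains an $\varepsilon$-sunflower. □

A circuit in a large disjunction may reject almost all perfect matchings, so the uniform distribution on matchings is of no direct use. We first pass to a restriction on which the accepted matchings are well spread, a device familiar from work on sunflowers (Alweiss et al. 2021). We then apply Razborov's approximation method, in the form used by Cavalar et al., to the accepted matchings alone. All parameters are chosen independently of the number of vertices.

**Theorem 6.** There is an absolute constant $c$ with the following property. Let $C$ be a monotone circuit of size at most $s$, where $s\ge2$, that accepts only subgraphs of $K_{n,n}$ having a perfect matching. Then $C$ accepts at most $(c\log s)^{4n}$ perfect matchings.

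*Proof.* Put
$$w=\max\{w_0,\lceil\log s\rceil+1\},\qquad \rho=w^4,\qquad \kappa=4\rho,\qquad \varepsilon=\rho^{-3w}.$$
For $1\le\ell\le2w$ we have $c_0\ell\log^2(\ell/\varepsilon)=O(w^3\log^2w)$. Choose the absolute constant $w_0\ge2$ so that this quantity is at most $\rho$ whenever $w\ge w_0$.

Let $F$ be the set of perfect matchings accepted by $C$. It suffices to show that $|F|\le\kappa^n$. Suppose instead that $|F|>\kappa^n$.

*Step 1: restriction.* For a matching $T$, let $F_T=\{M\in F\mid T\subseteq M\}$. Choose $T$ to maximize $|F_T|\,\kappa^{|T|}$. The empty matching gives a value above $\kappa^n$, and a perfect matching gives at most $\kappa^n$. Hence $F_T\ne\emptyset$ and $m=n-|T|\ge1$.

Set the edges of $T$ to 1, and set all other edges meeting $T$ to 0. This leaves a circuit $C'$ on a copy of $K_{m,m}$. The edges of $T$ are isolated in every resulting graph, so $C'$ accepts only graphs having a perfect matching. In particular, it rejects every odd cut of $K_{m,m}$.

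Let $\nu$ be the distribution of random odd cuts of $K_{m,m}$. Let $\mu$ be the uniform distribution on $\{M\setminus T\mid M\in F_T\}$. The circuit $C'$ accepts the whole support of $\mu$. By the choice of $T$, every matching $K$ of $K_{m,m}$ satisfies
$$\Pr_{M\sim\mu}[K\subseteq M]=\frac{|F_{T\cup K}|}{|F_T|}\le\kappa^{-|K|}.\tag{1}$$

*Step 2: approximation.* A family of matchings *accepts* a graph if the graph contains one of its members. Call a family *small* if all its members have at most $w$ edges and, for each $\ell$, at most $\rho^\ell$ of them have $\ell$ edges. A small family has at most $2\rho^w$ members.

We assign a small family to each node of $C'$. The variable of an edge $e$ receives $\{\{e\}\}$, the constant 0 receives $\emptyset$, and the constant 1 receives $\{\emptyset\}$. At a gate whose arguments have families $\mathcal M_1$ and $\mathcal M_2$, proceed as follows.

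(a) For $\vee$, start from $\mathcal M_1\cup\mathcal M_2$. For $\wedge$, start from those unions $M_1\cup M_2$, with $M_i\in\mathcal M_i$, that are matchings. There are at most $4\rho^{2w}$ members, each with at most $2w$ edges.

(b) While more than $\rho^\ell$ members have $\ell$ edges for some $\ell\ge1$, use Lemma 3 to find an $\varepsilon$-sunflower among them, and replace it by its core. Each replacement decreases the number of members, so there are at most $4\rho^{2w}$ replacements.

(c) Delete the members with more than $w$ edges.

The resulting family is small. Compare its verdict on a graph with the value of the gate applied to the verdicts of $\mathcal M_1$ and $\mathcal M_2$. The gate *gains* the graph if the family accepts and that value is 0. It *loses* the graph if the family rejects and that value is 1.

Only step (b) can gain a graph. A graph gained by one replacement contains the core but no member of the sunflower, which has $\nu$-probability at most $\varepsilon$. So a gate gains with $\nu$-probability at most
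$$4\rho^{2w}\varepsilon=4\rho^{-w}\le2^{-w}.$$

Step (a) loses no perfect matching, since a union of two subsets of a matching is a matching. Step (b) loses nothing. By (1), step (c) loses with $\mu$-probability at most
$$\sum_{\ell>w}\rho^\ell\kappa^{-\ell}=\sum_{\ell>w}4^{-\ell}\le2^{-w}.$$

*Step 3: the output.* Let $\mathcal M$ be the family at the output node. By monotonicity of the gates, a graph accepted by $\mathcal M$ and rejected by $C'$ is gained at some gate. Likewise, a graph rejected by $\mathcal M$ and accepted by $C'$ is lost at some gate. Since $s2^{-w}\le1/2$,
$$\Pr_\nu[\mathcal M\text{ accepts}]\le\tfrac12,\qquad\Pr_\mu[\mathcal M\text{ accepts}]\ge\tfrac12 .$$
The first inequality implies $\emptyset\notin\mathcal M$. Smallness and (1) then give
$$\Pr_\mu[\mathcal M\text{ accepts}]\le\sum_{\ell\ge1}4^{-\ell}=\tfrac13,$$
which contradicts the second. □

For higher arities we need many instances at once. Let $PM_{n,t}$ be the Boolean function that takes $t$ subgraphs of $K_{n,n}$, on disjoint sets of variables, and is true when each has a perfect matching.

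**Theorem 7.** Let $c$ be the constant of Theorem 6.

1. If $PM_{n,t}$ is the disjunction of $N$ monotone circuits, each of size at most $s$, where $s\ge2$, then
$$N\ \ge\ \left(\frac{n!}{(c\log s)^{4n}}\right)^{t}.$$
2. For $t=1$, sufficiently large $n$, and $n^3\le s\le2^n$, the least possible $N$ is $n!/(\log s)^{\Theta(n)}$.

*Proof.* (1) Let $C$ be one of the circuits. Obtain $C_i$ from it by making every graph other than the $i$-th complete. Then $C_i$ accepts only graphs having a perfect matching.

If $C$ accepts a tuple $(M_1,\dots,M_t)$ of perfect matchings, then $C_i$ accepts $M_i$ for every $i$, by monotonicity. By Theorem 6, $C$ therefore accepts at most $(c\log s)^{4nt}$ such tuples. Each of the $(n!)^t$ tuples must be accepted by some circuit.

(2) The lower bound is part (1). For the upper bound, put $b=\lfloor(\log s)/2\rfloor$. Split the rows into $\lfloor n/b\rfloor$ blocks of size $b$ and at most one smaller block. Use one circuit for each way of distributing the columns among the blocks so that every block has as many columns as rows. The number of circuits is at most
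$$n!/(b!)^{\lfloor n/b\rfloor}=n!/(\log s)^{\Omega(n)}.$$

Each circuit checks that all its blocks have perfect matchings. For a block with rows $a_1,a_2,\dots$, it computes, for all sets $Z$ of columns of the block,
$$g_\emptyset=1,\qquad g_Z=\bigvee_{y\in Z}\big(g_{Z\setminus\{y\}}\wedge x_{a_{|Z|},y}\big).$$
Thus $g_Z$ says that the first $|Z|$ rows of the block can be matched onto $Z$. The total size is $O(n2^b)=O(n\sqrt s)$, which is at most $s$ for large $n$. □

### 4.3 The hierarchy

**Theorem 8.** Let $\sigma$ have maximum arity $r\ge1$. For each $j$ with $1\le j\le r$, some monotone polynomial-time query belongs to $\mathcal U_j^<\setminus\mathcal U_{j-1}^<$. Hence
$$\mathcal U_0^<\subsetneq\mathcal U_1^<\subsetneq\dots\subsetneq\mathcal U_r^< .$$
If $\mathrm P=\mathrm{NP}$, then $\mathcal U_k^<=\mathcal U_r^<$ for all $k\ge r$.

*Proof.* We first translate programs into circuits. Fix a negation-free program of update arity at most $k$, and fix the order facts on $n$ constants. For a set $S$ as in Lemma 1, the ground rule instances whose updates agree with $S$ form a propositional Horn program of size $n^{O(1)}$.

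Its least model is reached in $n^{O(1)}$ rounds, each consisting of disjunctions of conjunctions. So a monotone circuit in the atoms of $\sigma$ decides whether $ans$ has a proof tree agreeing with $S$. Its size is bounded by a polynomial in $n$ independent of $S$. By Lemma 1, the query is a disjunction of $2^{O(n^k)}$ such circuits.

Let $e\in\sigma$ have arity $r$, and abbreviate
$$e_j(X_1,\dots,X_j)=e(X_1,\dots,X_{j-1},X_j,\dots,X_j).$$
Every monotone polynomial-time query that depends only on $e_j$ and the order lies in $\mathcal U_j^<$. To see this, apply Theorem 5 to the schema $\{e_j\}$ and expand the abbreviation. For the lower bounds, we set all other atoms of $\sigma$ to false.

*Case $j\ge2$.* Take the query that holds when, for every tuple $\tilde z$ of $j-2$ constants, the bipartite graph $\{(x,y)\mid e_j(\tilde z,x,y)\}$ has a perfect matching. On $n$ constants this is $PM_{n,t}$ with $t=n^{j-2}$. By Theorem 7, if it is a disjunction of $N$ monotone circuits of polynomial size, then
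$$\log N\ \ge\ n^{j-2}\big(\log n!-O(n\log\log n)\big)=(1-o(1))\,n^{j-1}\log n .$$
A program of update arity at most $j-1$ would give $\log N=O(n^{j-1})$, a contradiction.

*Case $j=1$.* Put $m=\lfloor\sqrt n\rfloor$. Read the values of $e_1$ on the first $m^2$ constants as a subgraph of $K_{m,m}$, and ask whether it has a perfect matching. A program of update arity 0 would write $PM_{m,1}$ as a disjunction of boundedly many monotone circuits of polynomial size. This again contradicts Theorem 7.

Finally, if $\mathrm P=\mathrm{NP}$, then by Theorem 5 every $\mathcal U_k^<$ with $k\ge r$ is the class of monotone polynomial-time queries. □

The order facts enter these circuits only as constants. The lower bounds therefore remain valid if programs may also read arbitrary built-in relations that depend only on $n$ and the order.

By Theorem 1, each separating query also has a program with negated input atoms and no updates. Thus, for monotone queries on ordered databases, replacing this form of negation by conflicts requires update arity exactly $r$ in the worst case.

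## 5 Concluding remarks

The strength of the conflict test in U-Datalog depends on the arity of the updated predicates. Without an order, this arity fixes how far a program can count a pool of interchangeable constants, and stratified negation leaves that range unchanged. With an order and without negation, it fixes the amount of nondeterminism available to a monotone verifier.

Theorem 2 also bears on a closing remark of Bertino et al. (2001), which equates U-Datalog with negation and stratified Datalog open with respect to some extensional predicates. Suppose the open predicates are quantified existentially once and shared by all strata. The open programs then express all of NP (Fagin 1974), including the parity of the pool. Theorem 2, with $D=\emptyset$, shows that no $\mathcal U_k^\neg$ contains that query. The equivalence cannot hold under this reading, because a negated atom is evaluated independently of the updates around it.

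Two questions remain. We do not know whether $\mathrm P\ne\mathrm{NP}$ suffices to separate the ordered classes above level $r$. Also, our upper bounds update auxiliary predicates, and we do not know whether all monotone polynomial-time queries on ordered databases can be expressed without negation when only the predicates of $\sigma$ may be updated.
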